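# A Direct Proof of the Guarantee of k-GreedRatio for the Ratio of Monotone k-Submodular Functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We revisit the problem of minimizing $f/g$ for normalized, non-negative, monotone $k$-submodular functions $f$ and $g$. Chan, Loukides, and Su proved that their algorithm k-GreedRatio is a $k\alpha$-approximation, where $\alpha$ is a product of curvature factors, one for each non-empty dimension of an optimal solution. We give a short, self-contained proof that treats each dimension separately and adds the results. It needs no intermediate solution and no repeated application of a curvature lemma. It also yields a stronger guarantee: a sum $\beta\le k\alpha$ of curvature factors, each measured with all other dimensions empty. We show that $\beta$ is the worst-case ratio of the algorithm in terms of the sizes and curvatures that define it.

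**Keywords:** k-submodular function · ratio minimization · greedy algorithm · curvature

## 1 Introduction

Many selection tasks assign items to $k$ types while balancing a cost against a benefit, both of which exhibit diminishing returns. Chan, Loukides, and Su [2] modeled such tasks as the minimization of a ratio of $k$-submodular functions, with applications to sensor placement, influence maximization, and feature selection. We begin with the definitions needed to state their problem.

Let $V$ be a set of $n\ge1$ elements and $[k]=\{1,\dots,k\}$. We write $(k+1)^V$ for the set of vectors $\mathbf x=(X_1,\dots,X_k)$ of pairwise disjoint subsets of $V$, and call $X_i$ the $i$-th *dimension* of $\mathbf x$. A function $f:(k+1)^V\to\mathbb R$ is *$k$-submodular* [4] if, for all $\mathbf x,\mathbf y$,

$$f(\mathbf x)+f(\mathbf y)\ge f(\mathbf x\sqcap\mathbf y)+f(\mathbf x\sqcup\mathbf y).\tag{1}$$

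Here, dimension $i$ of $\mathbf x\sqcap\mathbf y$ is $X_i\cap Y_i$, and that of $\mathbf x\sqcup\mathbf y$ is $(X_i\cup Y_i)\setminus\bigcup_{j\ne i}(X_j\cup Y_j)$. We write $\mathbf x\preceq\mathbf y$ when $X_i\subseteq Y_i$ for all $i$. The function is *monotone* if $\mathbf x\preceq\mathbf y$ implies $f(\mathbf x)\le f(\mathbf y)$. It is *normalized* if it vanishes at the vector $\mathbf 0$ of empty sets.

The *RS-$k$ minimization* problem asks for an $\mathbf x\neq\mathbf 0$ that minimizes $f(\mathbf x)/g(\mathbf x)$. As in [2], $f$ and $g$ are normalized, non-negative, monotone, and $k$-submodular, and they are given by value oracles. The main theorem of [2], Theorem 3 there, states that k-GreedRatio finds a $k\alpha$-approximation in $O(n^2k)$ time. The factor $\alpha$ is defined in Section 4.1.

**Contributions.** Under these assumptions, we obtain the following.

1. We prove that theorem from the definitions, using one averaging step and one chain of inequalities (Theorem 1). The proof gives a ratio $\beta\le k\alpha$. This ratio never exceeds $n$, whereas $k\alpha$ can be exponential in $k$.
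2. The same chain shows that the first iteration is already optimal when $f$ is $k$-modular (Corollary 1).
3. We show that $\beta$ cannot be improved for k-GreedRatio as a function of the sizes and curvatures that define it (Theorem 2). This is not needed for the proof of Theorem 1.

## 2 Related Work

For $k=1$, Bai et al. [1] introduced the GreedRatio algorithm. Qian et al. [7] sharpened its guarantee by comparing the optimum with the best single element. That guarantee rests on an inequality of Iyer, Jegelka, and Bilmes [5, Lemma 3.1], which bounds the sum of singleton values of a set by means of curvature. We use both ideas. In particular, the averaging step in our proof is the argument of [5], which we give in full. For $k=1$, our proof reduces to those of [5, 7].

For general $k$, the only earlier proof of the $k\alpha$ guarantee that we know is that of [2]. It passes through an auxiliary solution $\mathbf x'$, the best vector with exactly one element in each non-empty dimension of the optimum $\mathbf x^*$. Theorem 1 of [2] compares $\mathbf x'$ with $\mathbf x^*$. It expands $g(\mathbf x^*)$ over the Cartesian product of the dimensions, and then collapses the corresponding sum for $f$ by applying the inequality of [5] up to $k$ times in succession. The other dimensions are occupied during these applications, so the curvature is maximized over their contents. Theorem 2 of [2] then compares $\mathbf x'$ with the best single element, at a further factor of $k$.

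Our proof dispenses with $\mathbf x'$ and with both of these theorems. We expand $g(\mathbf x^*)$ over single elements and charge each dimension directly to $f(\mathbf x^*)$. The losses then add instead of multiplying, and curvature is needed only with the other dimensions empty. Footnote 3 of [2] considers curvature of this kind, but arrives at a bound that is essentially the product of the sizes of the dimensions.

Sums of singleton values were also used for ratios of monotone $k$-submodular functions by Kudla and Živný [6]. They analyze a different algorithm, whose guarantee requires the total curvatures of both functions to be below 1.

## 3 Preliminaries

The vector $(X,\mathbf x_{-i})$ has $X$ in dimension $i$ and agrees with $\mathbf x$ elsewhere. We abbreviate $f_i(X)=f(X,\mathbf 0_{-i})$ and $f_i(u)=f_i(\{u\})$, and likewise for $g$. For an element $u$ not used by $\mathbf x$, the *marginal gain* is

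$$\Delta_{u,i}f(\mathbf x)=f(X_i\cup\{u\},\mathbf x_{-i})-f(\mathbf x).$$

If $\mathbf x\preceq\mathbf y$ and $u$ is not used by $\mathbf y$, then Inequality (1), applied to $(X_i\cup\{u\},\mathbf x_{-i})$ and $\mathbf y$, gives the *diminishing returns* property

$$\Delta_{u,i}f(\mathbf x)\ge\Delta_{u,i}f(\mathbf y).\tag{2}$$

A function is *$k$-modular* if (2) always holds with equality.

A ratio with denominator zero is read as $+\infty$. We assume that $g$ is not identically zero. By (2), some $g_i(u)$ is then positive.

## 4 The k-GreedRatio Algorithm

The algorithm of [2] builds a chain of solutions and returns the best one.

> **Algorithm: k-GreedRatio** [2]
>
> 1. Set $\mathbf x_0=\mathbf 0$, $R=V$, and $j=0$.
> 2. While $R\ne\emptyset$:
>    - Choose $(u,i)\in R\times[k]$ minimizing $\Delta_{u,i}f(\mathbf x_j)/\Delta_{u,i}g(\mathbf x_j)$.
>    - Obtain $\mathbf x_{j+1}$ by adding $u$ to dimension $i$ of $\mathbf x_j$, and increase $j$ by one.
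>    - Remove from $R$ the element $u$ and every other $v$ with $\Delta_{v,\ell}\,g(\mathbf x_j)=0$ for all $\ell\in[k]$.
> 3. Return a vector among $\mathbf x_1,\dots,\mathbf x_j$ with the smallest value of $f/g$.

### 4.1 The Ratio of k-Submodular Functions

The curvature used in [2] is

$$\hat\kappa_{f,i}(X,\mathbf x_{-i})=1-\frac{\sum_{u\in X}\Delta_{u,i}f(X\setminus\{u\},\mathbf x_{-i})}{\sum_{u\in X}f(\{u\},\mathbf x_{-i})}.$$

We set it to $0$ if the denominator vanishes. By monotonicity and (2), each term of the numerator lies between $0$ and the corresponding term of the denominator, so the curvature lies in $[0,1]$. Let $\hat\kappa^{\max}_{f,i}(X)$ be its maximum over all $\mathbf x_{-i}$ that do not use elements of $X$.

For $m\ge1$ and $\kappa\in[0,1]$, let

$$\phi(m,\kappa)=\frac{m}{1+(m-1)(1-\kappa)}.$$

This quantity lies in $[1,m]$ and is non-decreasing in $\kappa$.

Fix any optimal solution $\mathbf x^*=(X_1^*,\dots,X_k^*)$. Let $I=\{i: X_i^*\ne\emptyset\}$, and for $i\in I$ let $m_i=|X_i^*|$ and $\kappa_i=\hat\kappa_{f,i}(X_i^*,\mathbf 0_{-i})$. The factor of [2] and ours are, respectively,

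$$\alpha=\prod_{i\in I}\phi\big(m_i,\hat\kappa^{\max}_{f,i}(X_i^*)\big)\qquad\text{and}\qquad\beta=\sum_{i\in I}\phi(m_i,\kappa_i).$$

**Theorem 1.** *Let $f$ and $g$ be normalized, non-negative, monotone $k$-submodular functions, with $g\not\equiv0$. Given value oracles, k-GreedRatio runs in $O(n^2k)$ time, and its output $\mathbf x$ satisfies*

$$\frac{f(\mathbf x)}{g(\mathbf x)}\le\beta\,\frac{f(\mathbf x^*)}{g(\mathbf x^*)}\le k\alpha\,\frac{f(\mathbf x^*)}{g(\mathbf x^*)}.$$

*Proof.* Fix $i\in I$. Let $W_i=\sum_{u\in X_i^*}f_i(u)$, and for $v\in X_i^*$ let $d_v=f_i(X_i^*)-f_i(X_i^*\setminus\{v\})$. The definition of $\kappa_i$ says that $\sum_v d_v=(1-\kappa_i)W_i$. For every $u\in X_i^*$, we have

$$f(\mathbf x^*)\ge f_i(X_i^*)\ge f_i(u)+\sum_{v\in X_i^*\setminus\{u\}}d_v.$$

The first inequality is monotonicity. For the second, build $X_i^*$ one element at a time, starting with $u$; by (2), each later element $v$ gains at least $d_v$. Averaging over $u$ gives

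$$f(\mathbf x^*)\ge\frac{W_i+(m_i-1)(1-\kappa_i)W_i}{m_i}=\frac{W_i}{\phi(m_i,\kappa_i)}.\tag{3}$$

The first iterate $\mathbf x_1$ has ratio $\rho=\min_{u,i}f_i(u)/g_i(u)$, so the output has ratio at most $\rho$. Moreover,

$$\rho\,g(\mathbf x^*)\le\sum_{i\in I}\sum_{u\in X_i^*}\rho\,g_i(u)\le\sum_{i\in I}W_i\le\beta\,f(\mathbf x^*),\tag{4}$$

where the first inequality follows by building $\mathbf x^*$ one element at a time and applying (2) to $g$, the second from the minimality of $\rho$, and the third from (3). Dividing by $g(\mathbf x^*)$ proves the first bound.

Each of the at most $k$ terms of $\beta$ is at most the corresponding factor of $\alpha$, and all factors of $\alpha$ are at least $1$. Hence $\beta\le k\alpha$. Finally, there are at most $n$ iterations, each taking $O(nk)$ time. ∎

Since $\phi(m,\kappa)\le m$, we also have $\beta\le\sum_{i\in I}m_i\le n$.

### 4.2 The Ratio of k-Modular Functions

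Theorem 4 of [2] shows, by a separate argument, that k-GreedRatio is optimal when both functions are $k$-modular. This follows at once from (4), and only $f$ needs to be $k$-modular.

**Corollary 1.** *Under the assumptions of Theorem 1, if $f$ is $k$-modular, then the first iterate of k-GreedRatio is optimal. It is found in $O(nk)$ time.*

*Proof.* In this case $\sum_{i\in I}W_i=f(\mathbf x^*)$, so the first two inequalities of (4) give $\rho\le f(\mathbf x^*)/g(\mathbf x^*)$. The first iteration examines $nk$ pairs. ∎

## 5 Tightness of the Guarantee

We now show that the short proof loses nothing in terms of its parameters. If $\beta=1$, the algorithm is optimal by Theorem 1, so we consider $\beta>1$. A dimension of size one has $\kappa_i=0$. The functions $p_i$ below are rescaled versions of the example in [5, Lemma 3.2].

**Theorem 2.** *Let $\emptyset\ne I\subseteq[k]$. For each $i\in I$, let $m_i\ge1$ be an integer and $\kappa_i\in[0,1]$, with $\kappa_i=0$ if $m_i=1$. Suppose that $\beta=\sum_{i\in I}\phi(m_i,\kappa_i)>1$. For every $\varepsilon>0$, there is an instance satisfying the assumptions of Theorem 1 that has an optimal solution with these parameters, and on which k-GreedRatio returns at least $\beta-\varepsilon$ times the optimum, however ties are broken.*

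*Proof.* Let $V$ consist of disjoint sets $U_i$ of size $m_i$, for $i\in I$, and one more element $z$. Put $w_i=\phi(m_i,\kappa_i)/m_i$ and

$$p_i(0)=0,\qquad p_i(t)=w_i\big(1+(t-1)(1-\kappa_i)\big)\quad\text{for }1\le t\le m_i.$$

Then $p_i$ is non-decreasing and concave, and $p_i(m_i)=1$. Take $M\ge1/(\beta-1)$. For $S\subseteq V$, write $t_i=|S\cap U_i|$ and define

$$H(S)=1-\prod_{i\in I}\big(1-p_i(t_i)\big),$$

$$F(S)=H(S)+M\cdot\mathbb 1[z\in S],\qquad G(S)=\sum_{i\in I}w_it_i+(M+1)\cdot\mathbb 1[z\in S].$$

Adding an element of $U_i$ increases $H$ by $(p_i(t_i+1)-p_i(t_i))\prod_{j\ne i}(1-p_j(t_j))$, which is non-negative and non-increasing in $S$. Thus $F$ is monotone and submodular, and so is the modular function $G$.

Let $f(\mathbf x)=F(\bigcup_iX_i)$ and $g(\mathbf x)=G(\bigcup_iX_i)$. These functions are normalized and monotone. They satisfy (1), because the elements used by $\mathbf x\sqcap\mathbf y$ and $\mathbf x\sqcup\mathbf y$ lie, respectively, in the intersection and the union of those used by $\mathbf x$ and $\mathbf y$.

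Let $\mathbf x^*$ have $X_i^*=U_i$ for $i\in I$ and be empty elsewhere. Its ratio is $1/\beta$. Its curvatures are the prescribed $\kappa_i$, since $f_i(S)=p_i(|S|)$ for $S\subseteq U_i$. By concavity, $t_i/m_i\le p_i(t_i)\le H(S)$, and therefore $\sum_iw_it_i\le\beta H(S)$. As $M+1\le\beta M$, we get $G\le\beta F$. Hence $\mathbf x^*$ is optimal.

The element $z$ alone has ratio $M/(M+1)$, while every other element alone has ratio $1$. The algorithm therefore selects $z$ first. Every iterate contains $z$, and so has ratio at least $M/(M+1+\beta)$. The output is thus at least $\beta M/(M+1+\beta)$ times the optimum, and this factor tends to $\beta$ as $M\to\infty$. ∎

These instances also separate the two guarantees. Take $k\ge2$, $I=[k]$, and all $m_i=m$. Placing $U_j$ in a dimension $j\ne i$ makes every marginal gain in $f$ of an element of $U_i$ zero, so $\hat\kappa^{\max}_{f,i}(U_i)=1$. Hence $k\alpha=km^k$, while $\beta\le km$.

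## 6 Conclusion

We proved the $k\alpha$ guarantee of k-GreedRatio for normalized, non-negative, monotone $k$-submodular functions by charging each dimension of an optimal solution separately. This removes the intermediate solution from the analysis of [2] and replaces the product of curvature factors by a sum, which is tight for the algorithm.

**Extensions.** The proof of Theorem 1 uses only the first iteration, so its guarantee holds for any algorithm that does at least as well as the best single element. Theorem 2 concerns k-GreedRatio only. It leaves open whether other efficient algorithms, or additional parameters such as the total curvature [3] of $g$, lead to better guarantees.
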